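\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{claim}{Claim}

\newcommand{\BF}[1]{{\bf\boldmath{#1}\unboldmath}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\rev}{\mathsf{T}}

\title{On the fractional parts of the entropy of directed and undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The entropies of undirected graphs are known to form a discrete set. We ask whether digraphs yield any further values modulo one, and we prove that they do not: every digraph has the same entropy, up to an integer, as a triangle-free undirected graph which is larger by at most a constant factor. The constant is not explicit. The main tool is an explicit undirected graph whose guessing number, over every alphabet, is an integer plus the guessing numbers of a given loopless digraph and of its reverse. Using a recent theorem of Chen on information inequalities, we then show that the distance from an integer $k$ to the next entropy of an undirected graph tends to zero faster than the reciprocal of any computable function of $k$.
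\end{abstract}

\section{Introduction}

\subsection{Fixed points and entropy of digraphs}

A \BF{finite dynamical system} is a map $f : [q]^n \to [q]^n$, where $[q] = \{0, \dots, q-1\}$. Its \BF{interaction graph} records which coordinates of $x$ influence which coordinates of $f(x)$. A basic problem is to determine how many fixed points $f$ can have when its interaction graph is contained in a given digraph $D$. The logarithm in base $q$ of this maximum is the \BF{$q$-guessing number} of $D$, and its limit as $q$ grows is the \BF{entropy} of $D$.

Riis introduced these quantities in order to study network coding \cite{Rii07, Rii07a}. The guessing number is also the storage capacity of a repairable network \cite{Maz15}, and the number of vertices minus the entropy is the broadcast rate of index coding (see \cite{AK15}). All these problems are naturally directed. In particular, the reductions from network coding to guessing games \cite{Rii07} and to index coding \cite{EEL15} produce instances where knowledge is not mutual.

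\subsection{Directed and undirected graphs}

Undirected graphs appear to be much more constrained. Gadouleau \cite{Gad18} proved that their entropy takes finitely many values in any bounded interval, and that the values up to four are
$$
	0,\ 1,\ 2,\ 5/2,\ 3,\ 7/2,\ 11/3,\ 4.
$$
The finiteness proof bounds the size of an \BF{entropy-minimal} graph, that is, a smallest graph whose entropy has a given fractional part. It relies on matchings, as do the kernels later obtained by Haviv \cite{Hav25}, and neither argument applies to digraphs. On the other hand, undirected graphs are not trivial. Neither fractional clique covers nor Shannon inequalities determine their entropy \cite{BCDRV14}, and triangle-free graphs can do much better than their fractional matchings suggest \cite{CDR16, BZ22}.

Since a disjoint edge adds one to the entropy, the set of values is determined by the fractional parts which occur and by the point where each of them first occurs. This leads to the question of this paper: \emph{is there a fractional part which occurs for a digraph, but for no undirected graph?} We show that there is none. We know of no earlier reduction from digraphs to undirected graphs which preserves the entropy up to an integer. Such a reduction has to control all nonlinear systems, and it has to cope with the fact that an edge can be used in both directions. The second point brings in the problem, raised in \cite[Problem 6.8]{BCDRV14}, of whether reversing all the arcs can change the entropy. Our proof works whatever the answer to that problem is.

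\subsection{Outline}

Section \ref{sec:background} fixes the notation and collects the results that we use. Section \ref{sec:results} contains three theorems. The first one expresses the guessing number of an explicit triangle-free graph in terms of those of a loopless digraph and of its reverse. The second one removes the reverse from the corresponding formula for the entropy, and so answers the question above. The third one, which also relies on a theorem of Chen \cite{Che26}, shows that the gaps guaranteed by Gadouleau's finiteness theorem have no positive computable lower bound.

\section{Background} \label{sec:background}

Digraphs are finite and have at least one vertex; $|D|$ is the number of vertices of $D$. An edge is a pair of opposite arcs, and a simple graph is a loopless digraph all of whose arcs belong to edges. For a digraph $D$ on $V$, we write $N(v;D)$ for the in-neighbourhood of $v$ and
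$$
	\bar N(v;D) = V \setminus (N(v;D) \cup \{v\}),
$$
omitting $D$ when it is clear. The \BF{reverse} $D^\rev$ is obtained by reversing every arc. The disjoint union is denoted by $D_1 \cup D_2$, and $nD$ is the disjoint union of $n$ copies of $D$. The \BF{join} $D_1 \vee D_2$ is obtained from $D_1 \cup D_2$ by adding all edges between the two parts.

A \BF{code} on $D$ is a set $C \subseteq [q]^V$ on which $x_v$ is a function of $x_{N(v)}$, for every $v$. Equivalently, $C \subseteq \Fix(f)$ for some $f$ whose interaction graph is contained in $D$. The $q$-guessing number $g(D,q)$ is the maximum of $\log_q |C|$ over all codes, and the entropy is \cite{CM11}
$$
	H(D) = \sup_{q \ge 2} g(D,q) = \lim_{q \to \infty} g(D,q).
$$
Deleting a vertex with a loop decreases $g(D,q)$ by exactly one. Such a vertex can therefore be replaced by a disjoint edge without changing any guessing number. \emph{From now on, all digraphs are loopless.}

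It is often more convenient to use
$$
	b(D,q) = |D| - g(D,q), \qquad b(D) = |D| - H(D) = \inf_{q \ge 2} b(D,q).
$$
The \BF{rate} $b(D)$ is additive over disjoint unions, and it does not increase when arcs are added or vertices are deleted (see \cite[Section 2]{Gad18}). We have $b(K_2) = 1$, and $b(\overline{K_t}) = t$ for the edgeless graph on $t$ vertices.

An \BF{index code} on $D$ is a map $\phi : [q]^V \to \mathbb{Z}_m$ whose fibres are codes. The largest fibre shows that $b(D,q) \le \log_q m$. Conversely, there are index codes with $m = q^{b(D) + o(1)}$ as $q \to \infty$ \cite{AHLSW08, GR11, Maz15}. Indeed, if $m > q^{b(D,q)} |D| \ln q$, then $m$ random translates of a largest code cover $\mathbb{Z}_q^V$ with positive probability. The sum of index codes on $D_1$ and $D_2$ with the same range is an index code on their join, which gives the known formula
\begin{equation} \label{eq:join}
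	b(D_1 \vee D_2) = \max\{b(D_1), b(D_2)\}.
\end{equation}

Our lower bounds on rates use Shannon's entropy in base $q$, denoted by $h$. Let $X$ be uniform on a largest code on $D$. The \BF{rank function} of this code is the polymatroid dual of the entropy function of $X$:
$$
	r(S) = |S| - h(X_S \mid X_{V \setminus S}).
$$
Thus $r(V) = b(D,q)$. For disjoint $S,T \subseteq V$, let
\begin{equation} \label{eq:r}
	r(S \mid T) = r(S \cup T) - r(T) = |S| - h(X_S \mid X_{V \setminus (S \cup T)}).
\end{equation}
Inside $r$, commas denote unions and we omit the braces around single vertices. By \eqref{eq:r}, we have $0 \le r(S \mid T) \le |S|$, and $r(S \mid T)$ does not increase when $T$ is enlarged. In particular, $r$ is monotone and submodular. We shall repeatedly use these facts, together with
\begin{align}
	r(S \mid T) &= |S| \quad \text{if no vertex of $S$ has an in-neighbour in $S \cup T$}, \label{eq:full}\\
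	r(u \mid T, v) &= r(u \mid T) + r(v \mid T, u) - r(v \mid T). \label{eq:exchange}
\end{align}
The first is the defining property of a code, and the second comes from expanding $r(u,v \mid T)$ in two ways.

Finally, an \BF{information form} is an expression $L = \sum_{S \subseteq \{1, \dots, d\}} c_S\, h(X_S)$ with integer coefficients. Random variables are \BF{binary linear} if they are linear functions of one uniformly random vector over $\mathbb{F}_2$. The following result is only needed for Theorem \ref{th:gaps}.

\begin{theorem}[Chen {\cite[Sections 2--4, in particular Section 4.1]{Che26}}] \label{th:chen}
Given a Turing machine, started on a blank tape, one can compute an integer $d$ and an information form $L$ in $d$ variables with the following properties.
\begin{enumerate}
	\item If the machine makes at least $N$ steps, then $L \ge -6 \cdot 2^{-N} h(X_1, \dots, X_d)$ for all finite-valued random variables $X_1, \dots, X_d$.
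	\item If the machine halts, then $L < 0$ for some binary linear random variables.
\end{enumerate}
\end{theorem}

\section{Main results} \label{sec:results}

Let $D$ be a digraph on $n$ vertices, and let $J$ be the join of four copies of $D$. The simple graph $\Gamma(D)$ has three vertices $i_w, p_w, o_w$ for every vertex $w$ of $J$. Its edges are
$$
	i_w p_w \text{ and } p_w o_w \quad \text{for every vertex $w$ of $J$}, \qquad o_u i_w \quad \text{for every arc $(u,w)$ of $J$}.
$$
The passage from $J$ to $\Gamma(D)$ is the one used by Karp \cite{Kar72} to reduce directed to undirected Hamiltonicity. The sets $I$, $P$, $O$ of vertices of each kind are independent, and $i_w$ is not adjacent to $o_w$. Hence $\Gamma(D)$ is triangle-free.

\begin{theorem} \label{th:symmetric}
For any loopless digraph $D$ on $n$ vertices and any $q \ge 2$, the graph $\Gamma(D)$ on $12n$ vertices satisfies
$$
	g(\Gamma(D), q) = 6n + g(D,q) + g(D^\rev, q).
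$$
\end{theorem}

A code on $\Gamma(D)$ need not contain a code on $D$ in any obvious way. We therefore need bounds for distributions in which each symbol is only partly determined by its in-neighbours. The first bound below comes from the Gibbs inequality, and the second from typical sequences and random coding.

\begin{lemma} \label{lem:extraction}
Let $D$ be a digraph on a set $S$ of $n$ vertices, let $X$ be a random element of $[q]^S$, and let $Y$ be a finite-valued random variable. Let $\rho_v = 1 - h(X_v \mid X_{N(v)}, Y)$. Then
\begin{align}
	n - h(X \mid Y) &\ge b(D,q) - \sum_{v \in S} (1 - \rho_v), \label{eq:additive}\\
	n - h(X \mid Y) &\ge b(D) \min_{v \in S} \rho_v. \label{eq:homogeneous}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:additive}, by averaging over the values of $Y$, we may assume that $Y$ is constant. Let $\pi$ be the law of $X$, and let $\pi_v(\cdot \mid z)$ be the law of $X_v$ given $X_{N(v)} = z$ (chosen arbitrarily if this event is null). Choose all the values $f_v(z)$ independently according to these laws. Then $x$ is fixed by $f$ with probability $\prod_v \pi_v(x_v \mid x_{N(v)})$. By Jensen's inequality,
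$$
	h(X) - \sum_v h(X_v \mid X_{N(v)}) = \mathbb{E} \log_q \frac{\prod_v \pi_v(X_v \mid X_{N(v)})}{\pi(X)} \le \log_q \mathbb{E} |\Fix(f)| \le g(D,q),
$$
which is \eqref{eq:additive}.

For \eqref{eq:homogeneous}, let $\lambda = \min_v \rho_v$. We may assume that $\lambda > 0$, and we fix $0 < \epsilon < \lambda$. Take $k$ independent copies of $(X,Y)$, let $Q = q^k$, and identify $[q]^k$ with $[Q]$. By the law of large numbers, for large $k$ the outcome $(x,y)$ satisfies
$$
	\Pr(x \mid y) \le Q^{-h(X \mid Y) + \epsilon} \quad \text{and} \quad \Pr(x_v \mid x_{N(v)}, y) \ge Q^{-1 + \lambda - \epsilon} \quad \text{for all } v
$$
with probability at least $1/2$. Fix $y$ for which the conditional probability of this event is at least $1/2$, and let $\mathcal{T} \subseteq [Q]^S$ be the corresponding set of $x$. Then $|\mathcal{T}| \ge Q^{h(X \mid Y) - \epsilon}/2$. Moreover, with $s = \lfloor Q^{\lambda - \epsilon} \rfloor$, each list
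$$
	\Lambda_v(z) = \{x_v : x \in \mathcal{T},\ x_{N(v)} = z\}
$$
has at most $Q^{1 - \lambda + \epsilon} \le Q/s$ elements.

Choose independent uniformly random maps $\xi_v : [s] \to [Q]$. Let $C$ consist of all $a \in [s]^S$ such that $x = (\xi_v(a_v))_{v \in S}$ belongs to $\mathcal{T}$ and, for every $v$, the symbol $a_v$ is the only one that $\xi_v$ maps into $\Lambda_v(x_{N(v)})$. Then $C$ is a code on $D$. For any fixed $a$, conditioning on $x$ gives
$$
	\Pr(a \in C) \ge |\mathcal{T}| Q^{-n} (1 - 1/s)^{(s-1)n} \ge |\mathcal{T}| Q^{-n} e^{-n}.
$$
Therefore,
$$
	s^{-b(D)} \ge s^{-b(D,s)} \ge \tfrac{1}{2} e^{-n} Q^{h(X \mid Y) - n - \epsilon}.
$$
Taking logarithms in base $Q$ and letting $k \to \infty$, we obtain $(\lambda - \epsilon) b(D) \le n - h(X \mid Y) + \epsilon$. Now let $\epsilon \to 0$.
\end{proof}

We shall apply the lemma as follows. Let $r$ be the rank function of a code on a digraph with vertex set $V$, let $S,T \subseteq V$ be disjoint, and let $D$ be \emph{any} digraph on $S$. For the variables $X_S$ and $Y = X_{V \setminus (S \cup T)}$, equation \eqref{eq:r} gives
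\begin{equation} \label{eq:dictionary}
	|S| - h(X_S \mid Y) = r(S \mid T), \qquad \rho_v = r(v \mid T, \bar N(v;D)).
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:symmetric}]
For $1 \le c \le 4$, let $I_c \subseteq I$ and $O_c \subseteq O$ correspond to the $c$-th copy of $D$; we identify each of them with the vertex set of $D$. Exchanging $i_w$ and $o_w$ for all $w$ is an isomorphism from $\Gamma(D)$ to $\Gamma(D^\rev)$. This is the symmetry referred to below.

We first construct a code. Let $C$ and $C'$ be largest codes on $D$ and $D^\rev$, respectively, over $\mathbb{Z}_q$. Consider all $x$ such that
$$
	\sum_{c=1}^4 x_{O_c} \in C, \qquad \sum_{c=1}^4 x_{I_c} \in C', \qquad x_{i_w} + x_{p_w} + x_{o_w} = 0 \quad \text{for all } w.
$$
There are $q^{6n} |C| |C'|$ such words. The symbol at $p_w$ is determined by its two neighbours. Suppose that $w$ is the vertex $v$ of the $c$-th copy. Then $i_w$ is adjacent to all of $O \setminus O_c$ and to the vertices of $O_c$ which correspond to $N(v;D)$. Its neighbours thus determine $\sum_{c'} x_{O_{c'}}$ on $N(v;D)$, and hence at $v$. By subtraction they determine $x_{o_w}$, and then $x_{i_w}$. The vertex $o_w$ is handled by symmetry. Hence these words form a code.

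Conversely, let $r$ be the rank function of a largest code on $\Gamma(D)$. We have to prove that
$$
	\Delta := r(I,P,O) - 4n - b(D,q) - b(D^\rev, q) \ge 0.
$$
Write $I_{-w} = I \setminus \{i_w\}$, and similarly for $P$ and $O$. Define
$$
	\alpha_w = r(i_w \mid P, I_{-w}), \qquad \gamma_w = r(o_w \mid P, O_{-w}), \qquad O^*_w = \{o_u : u \in \bar N(w;J)\}.
$$
Note that $O^*_w$ lies in the same set $O_c$ as $o_w$. The first step is to show that, up to errors bounded by $\alpha_w$ and $\gamma_w$, each $O_c$ carries a code on $D$. Fix $w$, and let $T = P_{-w} \cup I_{-w} \cup O^*_w$. The set $T \cup \{o_w\}$ contains no neighbour of $i_w$, so
\begin{equation} \label{eq:iw}
	r(i_w \mid T, o_w) = 1.
\end{equation}

\begin{claim} \label{claim:first}
$r(o_w \mid P, O^*_w) \ge 1 - \alpha_w$.
\end{claim}

\begin{proof}
Let $T_0 = P_{-w} \cup O^*_w \subseteq T$. By \eqref{eq:iw},
$$
	1 \le r(p_w \mid T, o_w) + r(i_w \mid T, o_w, p_w) \le r(p_w \mid T_0, o_w) + \alpha_w.
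$$
Since $r(o_w \mid T_0) = r(p_w \mid T_0) = 1$ by \eqref{eq:full}, equation \eqref{eq:exchange} yields $r(o_w \mid T_0, p_w) = r(p_w \mid T_0, o_w) \ge 1 - \alpha_w$.
\end{proof}

\begin{claim} \label{claim:second}
$r(o_w \mid P, I, O^*_w) \ge 1 - \alpha_w - \gamma_w$.
\end{claim}

\begin{proof}
Neither $p_w$ nor $o_w$ has a neighbour in $P_{-w} \cup O_{-w}$. Thus \eqref{eq:full} and \eqref{eq:exchange} give $r(p_w \mid P_{-w}, O) = \gamma_w$. The set $Z = P_{-w} \cup I_{-w} \cup O_{-w}$ contains $T$ and contains no neighbour of $p_w$, so
$$
	1 = r(p_w \mid Z) \le r(o_w \mid Z) + r(p_w \mid Z, o_w) \le r(o_w \mid T) + \gamma_w.
$$
Together with \eqref{eq:iw}, this gives $r(o_w, i_w \mid T) \ge 2 - \gamma_w$. On the other hand,
$$
	r(p_w, i_w \mid T) = r(p_w \mid T) + r(i_w \mid T, p_w) \le 1 + \alpha_w.
$$
Hence $r(o_w \mid T, p_w, i_w) = r(o_w, p_w, i_w \mid T) - r(p_w, i_w \mid T) \ge 1 - \alpha_w - \gamma_w$.
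\end{proof}

The second step is to show that the errors in one copy are paid for by the other three. Let $\alpha^c$ and $\gamma^c$ be the sums of $\alpha_w$ and $\gamma_w$ over the $c$-th copy, and let $\alpha$ and $\gamma$ be their sums over all of $J$. We apply \eqref{eq:additive} and \eqref{eq:dictionary}, first with Claim \ref{claim:first} and then with the symmetric form of Claim \ref{claim:second}:
$$
	r(O_c \mid P) \ge b(D,q) - \alpha^c, \qquad r(I_c \mid P, O) \ge b(D^\rev, q) - \alpha^c - \gamma^c.
$$
If the vertices of $O \setminus O_c$ are added to $P \cup O_c$ one at a time, then $o_w$ increases the rank by at least $\gamma_w$. Since $r(P) = 4n$, we obtain
$$
	r(I,P,O) \ge 4n + r(O_c \mid P) + (\gamma - \gamma^c) + r(I_c \mid P, O).
$$
Thus $\Delta \ge \gamma - 2\alpha^c - 2\gamma^c$. Averaging over the four values of $c$ gives $\Delta \ge (\gamma - \alpha)/2$. By symmetry, $\Delta \ge (\alpha - \gamma)/2$, and so $\Delta \ge 0$.
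\end{proof}

Following \cite{Gad18}, let $\mathcal{H}$ be the set of entropies of simple graphs and $\mathcal{H}'$ the set of entropies of digraphs. Theorem \ref{th:symmetric} places $H(D) + H(D^\rev)$ in $\mathcal{H} + \mathbb{Z}$. Our main result separates the two terms.

\begin{theorem} \label{th:fractional}
We have $\mathcal{H}' + \mathbb{Z} = \mathcal{H} + \mathbb{Z}$. More precisely, the following hold for loopless digraphs $D$ on $n$ vertices.
\begin{enumerate}
	\item \label{it:explicit} There are two explicit triangle-free simple graphs, on $120n$ and $180n^2$ vertices, at least one of which has its entropy in $H(D) + \mathbb{Z}$.
	\item \label{it:linear} There exist positive integers $c_1, c_2$, independent of $D$, and a polynomial-time algorithm which transforms $D$ into a triangle-free simple graph $G$ on $c_1 n$ vertices with
	$$
		H(G) = H(D) + c_2 n.
	$$
\end{enumerate}
\end{theorem}

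The second statement is an existence result: its proof does not determine $c_1$ and $c_2$. It implies that an entropy-minimal graph is at most $c_1$ times as large as any digraph whose entropy has the same fractional part.

We need two more operations on digraphs, both of which commute with reversal. The first one halves the rate. For $|D| = n$, let $\Pi(D)$ consist of five blocks $B_0, \dots, B_4$ of $n$ vertices, where $B_0$ induces $D$, the other blocks are independent sets, and cyclically consecutive blocks are joined by all edges. The next lemma is a special case of the substitution theorem of \cite{AK20}; we prove it by the usual argument for the pentagon \cite{Rii07a, BKL10}.

\begin{lemma} \label{lem:half}
$b(\Pi(D)) = 2n + b(D)/2$.
\end{lemma}

\begin{proof}
Let $r$ be the rank function of a largest code on $\Pi(D)$ over any alphabet, and let $V$ be the vertex set. By \eqref{eq:full}, \eqref{eq:additive} and \eqref{eq:dictionary}, we have $r(B_0 \mid B_2, B_3) \ge b(D)$ and $r(B_1 \mid B_3, B_4) = n$. Thus
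$$
	2 r(V) \ge b(D) + n + r(B_2, B_3) + r(B_3, B_4) \ge b(D) + n + r(B_3) + r(B_2, B_4) = b(D) + 4n.
$$

Conversely, let $\phi$ be an index code on $D$ with $m = q^{b(D) + o(1)}$ values, and let $s = \lceil \sqrt{m} \rceil$ and $t = \lceil q^n/s \rceil$. Assign the groups $\mathbb{Z}_s, \mathbb{Z}_t, \mathbb{Z}_s, \mathbb{Z}_t, \mathbb{Z}_s$ to the edges $01, 12, 23, 34, 40$ of the pentagon. Encode each of $\phi(x_{B_0}), x_{B_1}, \dots, x_{B_4}$ injectively as a pair, with one entry in the group of each edge incident to its block. For each edge, add up its two entries. The five sums form an index code on $\Pi(D)$, since a vertex sees both adjacent blocks and can therefore recover the pair of its own block. This index code has $s^3 t^2 = q^{2n + b(D)/2 + o(1)}$ values.
\end{proof}

The second operation is a counterpart of the join: it takes the minimum of two rates. Let $D_1$ and $D_2$ have vertex sets $U$ and $W$. The digraph $M(D_1, D_2)$ has vertices $a_{uw}, p_{uw}, a'_{uw}$ for all $u \in U$ and $w \in W$, forming sets $A$, $P$, $A'$. Each set $A_w = \{a_{uw} : u \in U\}$ induces a copy of $D_1$, and $A$ induces the join of these copies. Each set $A'_u = \{a'_{uw} : w \in W\}$ induces a copy of $D_2$, and $A'$ induces the join of these copies. The only other arcs are those of the edges $a_{uw} p_{uw}$ and $p_{uw} a'_{uw}$.

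\begin{lemma} \label{lem:minimum}
$b(M(D_1, D_2)) = |D_1| |D_2| + \min\{b(D_1), b(D_2)\}$.
\end{lemma}

\begin{proof}
Matching $P$ with $A'$ and applying \eqref{eq:join} to $A$ shows that the rate is at most $|P| + b(D_1)$. Similarly, it is at most $|P| + b(D_2)$.

Conversely, let $X$ be uniform on a largest code over any alphabet, let $r$ be its rank function, and let $V = A \cup P \cup A'$. Define
$$
	\lambda_{uw} = r(a_{uw} \mid P, A_w \cap \bar N(a_{uw})), \qquad \mu_{uw} = r(a'_{uw} \mid P, A, A'_u \cap \bar N(a'_{uw})).
$$
We first show that $\lambda_{uw} + \mu_{uw} \ge 1$. Drop the subscripts $uw$, and let $S$ and $S'$ be the two conditioning sets above with $p$ removed. By \eqref{eq:full}, $r(a \mid S) = r(a' \mid S') = 1$. Since $S \cup \{a\} \subseteq S'$, equation \eqref{eq:exchange} gives
\begin{align*}
	\lambda &= 1 + r(p \mid S, a) - r(p \mid S) \ge r(p \mid S, a) \ge r(p \mid S'),\\
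	\mu &= 1 + r(p \mid S', a') - r(p \mid S') \ge 1 - r(p \mid S'),
\end{align*}
as required.

Let $\theta \in [0,1]$ be the value of the zero-sum game with matrix $(\lambda_{uw})$, in which the maximising player chooses $w$. By von Neumann's minimax theorem, there are probability distributions $\sigma$ on $W$ and $\tau$ on $U$ such that
$$
	\sum_w \sigma_w \lambda_{uw} \ge \theta \quad \text{for all } u, \qquad \sum_u \tau_u \mu_{uw} \ge 1 - \sum_u \tau_u \lambda_{uw} \ge 1 - \theta \quad \text{for all } w.
$$
Draw $w$ according to $\sigma$, independently of $X$. Apply \eqref{eq:homogeneous} to $D_1$, the word $X_{A_w}$ and the variable $Y = (w, X_{V \setminus (A_w \cup P)})$. By \eqref{eq:dictionary}, here $\rho_u = \sum_w \sigma_w \lambda_{uw}$, and so
$$
	r(A \mid P) \ge \sum_w \sigma_w r(A_w \mid P) \ge \theta\, b(D_1).
$$
In the same way,
$$
	r(A' \mid P, A) \ge \sum_u \tau_u r(A'_u \mid P, A) \ge (1 - \theta)\, b(D_2).
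$$
Since $r(P) = |P|$, we obtain $r(V) \ge |P| + \theta\, b(D_1) + (1 - \theta)\, b(D_2)$, which proves the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fractional}]
By Theorem \ref{th:symmetric}, every digraph $D'$ satisfies
\begin{equation} \label{eq:Gamma}
	H(\Gamma(D')) = 8|D'| - b(D') - b(D'^\rev).
\end{equation}
Call $D'$ \BF{balanced} if $b(D') = b(D'^\rev)$. Since $\Pi(D')^\rev = \Pi(D'^\rev)$, Lemma \ref{lem:half} shows that for balanced $D'$, the graph $\Gamma(\Pi(D'))$ on $60|D'|$ vertices has entropy
\begin{equation} \label{eq:balanced}
	H(\Gamma(\Pi(D'))) = 36|D'| - b(D') = H(D') + 35|D'|.
\end{equation}

By \eqref{eq:join} and Lemma \ref{lem:minimum}, the digraphs $D \vee D^\rev$ and $M(D, D^\rev)$ are balanced. They have $2n$ and $3n^2$ vertices, and their rates are
$$
	\max\{b(D), b(D^\rev)\} \qquad \text{and} \qquad n^2 + \min\{b(D), b(D^\rev)\}.
$$
One of these belongs to $b(D) + \mathbb{Z}$, so \eqref{eq:balanced} proves statement \ref{it:explicit}.

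For statement \ref{it:linear}, we distinguish two cases. If every digraph is balanced, then we take $G = \Gamma(\Pi(D))$, with $c_1 = 60$ and $c_2 = 35$. For the rest of the proof, suppose that some digraph is not balanced. We use it to hide the reverse of $D$.

\begin{claim} \label{claim:E}
There are a digraph $E$ and an integer $k$ such that $b(E) \le k-1$ and $b(E^\rev) = k$.
\end{claim}

\begin{proof}
Taking enough disjoint copies of an unbalanced digraph or of its reverse, we obtain $E_0$ with $b(E_0^\rev) \ge b(E_0) + 2$. Choose an integer $t$ with $b(E_0) + 1 \le t \le b(E_0^\rev)$, and let $E = M(E_0, \overline{K_t})$. Then $E^\rev = M(E_0^\rev, \overline{K_t})$, and Lemma \ref{lem:minimum} gives the claim with $k = t|E_0| + t$.
\end{proof}

Fix $E$ and $k$ once and for all. Given $D$, let
$$
	D' = \big(D \cup \overline{K_{(k-1)n}}\big) \vee nE,
$$
which has $(k + |E|)n$ vertices. Since $0 \le b(D), b(D^\rev) \le n$, equation \eqref{eq:join} yields
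$$
	b(D') = b(D) + (k-1)n, \qquad b(D'^\rev) = kn.
$$
By \eqref{eq:Gamma}, the graph $G = \Gamma(D')$ is as required, with $c_1 = 12(k + |E|)$ and $c_2 = 6k + 8|E|$. In both cases $G$ is constructed from $D$ in polynomial time.
\end{proof}

Theorem \ref{th:symmetric} holds over every alphabet, but Lemmas \ref{lem:half} and \ref{lem:minimum} concern the limit. Our proof therefore does not settle the following.

\begin{question}
Given $q \ge 2$ and a digraph $D$, is there always a simple graph $G$ with $g(G,q) - g(D,q) \in \mathbb{Z}$?
\end{question}

We now turn to the spacing of the values in $\mathcal{H}$. For an integer $k \ge 0$, let
$$
	\delta(k) = \min\{x - k : x \in \mathcal{H},\ x > k\}.
$$
By \cite{Gad18}, this minimum exists, and its first values are $1, 1, 1/2, 1/2$. Since $\mathcal{H} + 1 \subseteq \mathcal{H}$, the function $\delta$ is non-increasing.

\begin{theorem} \label{th:gaps}
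For any computable function $\varphi : \mathbb{N} \to \mathbb{N}$, we have $\varphi(k) \delta(k) \to 0$ as $k \to \infty$. Moreover, it is undecidable whether $H(G) > k$, given a triangle-free simple graph $G$ and an integer $k$.
\end{theorem}

For digraphs, the undecidability of a strict threshold is due to Chen \cite[Theorem 9]{Che26}. We also need an upper bound on the amount by which the threshold is passed, so we give a direct reduction from information forms to digraphs.

\begin{lemma} \label{lem:forms}
Given an information form $L$ in $d$ variables, one can compute a digraph $D$ and an integer $t$ with the following properties.
\begin{enumerate}
	\item \label{it:sound} If $\epsilon \ge 0$ and $L \ge -\epsilon\, h(X_1, \dots, X_d)$ for all finite-valued variables, then $b(D) \ge t - \epsilon d$.
	\item \label{it:complete} If $L < 0$ for some binary linear variables, then $b(D) < t$.
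\end{enumerate}
\end{lemma}

\begin{proof}
We view $L$ as a form in variables indexed by $U = \{1, \dots, 2d\}$, the last $d$ of which do not appear. If $h$ is a set function on $U$ with $h(\emptyset) = 0$, and $r(S) = |S| - h(U) + h(U \setminus S)$ is its dual, then $h(S) = |S| - r(U) + r(U \setminus S)$. Substituting, we can write
\begin{equation} \label{eq:form}
	L(h) = c + \sum_{T \in \mathcal{A}} r(T) + \sum_{T \in \mathcal{B}} \big(2|T| - r(T)\big),
\end{equation}
where $c$ is an integer and $\mathcal{A}, \mathcal{B}$ are lists of subsets of $U$, with repetitions allowed. We include $\emptyset$ in $\mathcal{A}$, so that this list is not empty.

For each entry $T$ of $\mathcal{B}$, create a new set $T' = \{s' : s \in T\}$. Let $F$ be the simple graph on $U$ and all these sets in which two vertices are adjacent unless they lie in the same $T'$. Let $T_1, \dots, T_m$ list the entries of $\mathcal{A}$ and all the pairs $\{s, s'\}$, with indices read modulo $m$.

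The digraph $D$ contains copies $F_1, \dots, F_m$ of $F$, with no arcs between them. Let $S^i$ denote the copy of a set $S$ in $F_i$, and let
$$
	R_j = \bigcup_{i=1}^m T_{i+j}^i \qquad (1 \le j \le m).
$$
The remaining vertices of $D$ form sets $Z_1, \dots, Z_m$, each of size $z = m|F|$. They are in-neighbours of all the vertices of all the $F_i$. The in-neighbours of a vertex of $Z_j$ are all the vertices outside $Z_j \cup R_j$. Let $V$ be the vertex set of $D$, and let $t = z - c$.

We prove statement \ref{it:sound}. Let $X$ be uniform on a largest code on $D$ over any alphabet, with rank function $r$, and let $r_i(S) = r(S^i \mid F_1, \dots, F_{i-1})$. By \eqref{eq:r}, the restriction of $r_i$ to subsets of $U$ is the dual of $h_i(S) = h(X_{S^i} \mid Y_i)$, where $Y_i$ consists of all coordinates outside $F_1 \cup \dots \cup F_{i-1} \cup U^i$. Averaging the hypothesis over the values of $Y_i$ gives $L(h_i) \ge -\epsilon d$. By \eqref{eq:full}, we have $r_i(s) = 1$ for $s \in U$ and $r_i(T') = |T|$ for $T \in \mathcal{B}$. Hence
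$$
	\sum_{s \in T} r_i(s, s') = |T| + \sum_{s \in T} r_i(s' \mid s) \ge |T| + r_i(T' \mid T) \ge 2|T| - r_i(T),
$$
and \eqref{eq:form} yields $\sum_{j=1}^m r_i(T_j) \ge -c - \epsilon d$. By \eqref{eq:full} again, for every $j$,
$$
	r(V) \ge z + r(R_j) \ge z + \sum_{i=1}^m r_i(T_{i+j}).
$$
Averaging over $j$, we obtain $r(V) \ge t - \epsilon d$.

We prove statement \ref{it:complete}. We may assume that the binary linear variables $X_1, \dots, X_d$ take values in $\mathbb{F}_2^\kappa$, and we set $X_{d+s} = X_s$. Then $X_U$ is uniform on a subspace $C_0$ of $(\mathbb{F}_2^\kappa)^U$. Let $h$ be its entropy function in base $q = 2^\kappa$, and let $r$ be the dual of $h$. Let $W_s$ be the image of the $s$-th factor in $(\mathbb{F}_2^\kappa)^U / C_0$. Then $\dim \sum_{s \in S} W_s = \kappa\, r(S)$ for all $S \subseteq U$. Since every variable is repeated, $\dim W_s = \kappa$.

For each entry $T$ of $\mathcal{B}$, choose subspaces $W_s^0 \subseteq W_s$ with $\sum_{s \in T} W_s = \bigoplus_{s \in T} W_s^0$. Extend each $W_s^0$ to a space $W_{s'}$ of dimension $\kappa$, using new independent vectors. The spaces $W_{s'}$, for $s \in T$, are independent, and
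$$
	\sum_{s \in T} \dim (W_s + W_{s'}) = \kappa \big(2|T| - r(T)\big).
$$
We have now assigned a space to each vertex of $F$. Take the direct sum of $m$ copies of this arrangement, one for each $F_i$. Its dimension is at most $\kappa z$, and by \eqref{eq:form} the spaces of each $R_j$ span a space of dimension $\kappa (L(h) - c)$. Embed the arrangement in a space of dimension $\kappa (z + L(h) - c)$. Assign to the vertices of $Z_j$ spaces of dimension $\kappa$ whose direct sum is a complement of the span of $R_j$.

For every vertex $v$ of $D$, the space $W_v$ now meets $\sum_{u \in \bar N(v)} W_u$ trivially. Hence $x \mapsto \sum_v x_v$, defined on $\prod_v W_v$, is an index code on $D$ over an alphabet of size $q$. It follows that $b(D) \le z + L(h) - c < t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gaps}]
Apply in turn Theorem \ref{th:chen}, Lemma \ref{lem:forms} and the algorithm of Theorem \ref{th:fractional}. From a Turing machine, we thus compute a triangle-free simple graph $G$ and integers $k$ and $d$; by adding disjoint edges, we may assume that $k \ge 0$. If the machine never halts, then $H(G) \le k$. If it halts after $N$ steps, then
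$$
	k < H(G) \le k + 6d \cdot 2^{-N}.
$$
This proves the undecidability statement.

Let $\mathrm{BB}(s)$ be the largest running time of a halting two-symbol machine with at most $s$ states. This function eventually exceeds every computable function \cite{Rad62}. Let $K(s)$ be a strictly increasing computable upper bound on the values of $k$ and $d$ obtained from all two-symbol machines with at most $s$ states. Since $\delta$ is non-increasing, for $K(s) \le k < K(s+1)$ we have
$$
	\varphi(k) \delta(k) \le 6 K(s)\, 2^{-\mathrm{BB}(s)} \max_{j < K(s+1)} \varphi(j).
$$
The right-hand side tends to zero as $s \to \infty$.
\end{proof}

\end{document}
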